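# Sparse Newton Method for Entropic-Regularized Optimal Transport with Data-Independent Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic-regularized optimal transport (OT) are known to converge from any initial point, and eventually at a quadratic rate. The existing theory does not say when the quadratic phase begins, and its constants can be exponentially large in the inverse regularization parameter. We give a sparse Newton method for which both quantities depend only on the problem size. On every $n\times m$ problem with $n\ge m$, the normalized dual error satisfies $r_k\le 1/(2m)$ and $r_{k+1}\le m r_k^2$ after $O(nm\log^2 n)$ updates. This holds for all costs, marginals, regularization parameters and initial points. As a result, every entry of the transport plan is computed to relative accuracy $\varepsilon$ in $\tilde O(n^3m)+O(nm^2\log\log(n/\varepsilon))$ expected real operations. We also show that the exact worst-case quadratic constant of the Newton step is $m/2$, and that the earlier safe and sparse Newton method has no data-independent starting time, even on $2\times2$ problems.

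## 1 Introduction

Entropic regularization is the usual route to computing optimal transport (OT) in machine learning [6]. Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors with $n\ge m\ge2$, let $M\in\mathbb R^{n\times m}$ be a cost matrix, and let $\eta>0$. The problem is

$$\min_{T\ge0}\ \langle T,M\rangle+\eta\sum_{i,j}T_{ij}(\log T_{ij}-1)\quad\text{s.t.}\quad T\mathbf 1_m=a,\ \ T^T\mathbf 1_n=b. \tag{1}$$

Its solution is $T^*_{ij}=\exp\{(\alpha_i^*+\beta_j^*-M_{ij})/\eta\}$, where $(\alpha^*,\beta^*)$ minimizes the smooth convex function

$$\eta\sum_{i,j}\exp\{(\alpha_i+\beta_j-M_{ij})/\eta\}-a^T\alpha-b^T\beta. \tag{2}$$

Tang et al. [19] proposed to minimize (2) by Newton steps with sparsified Hessians. Tang and Qiu [20] gave a convergence theory for this approach with their safe and sparse Newton method, SSNS. Fix $\beta_m=0$, and let $v_k$ collect the remaining dual variables at iteration $k$. Theorems 3 and 5 of [20] state that $v_k\to v^*$ from any initial point and that, with unit step sizes, there exist $K'$ and $L$ such that

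$$\|v_{k+1}-v^*\|\le L\|v_k-v^*\|^2\qquad\text{for all }k\ge K'. \tag{3}$$

This result leaves three questions. First, no bound on $K'$ is given. Second, the value of $L$ in the proof is proportional to the reciprocal of the smallest entry of the plan, which can be exponentially large in $1/\eta$. The guarantee is therefore weakest for small $\eta$, where sparsification is most useful. Third, the sparsification threshold tends to zero, and the number of retained entries is not estimated.

In this article we address all three. Let $r_k$ be the difference between the largest and smallest coordinates of $(\alpha_k-\alpha^*,\,\beta^*-\beta_k)/\eta$. We construct a method such that, for some $K=O(nm\log^2n)$,

$$r_K\le\frac1{2m},\qquad r_{k+1}\le m\,r_k^2\quad\text{for all }k\ge K. \tag{4}$$

The constant in the bound on $K$ is absolute. It does not depend on $M$, $a$, $b$, $\eta$ or the initial point.

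**Contribution** Our results are the following.

1. We prove (4), which gives (3) with explicit constants. It yields an operation count that is independent of the data and doubly logarithmic in the accuracy.
2. We determine the worst-case quadratic constant of the Newton step for (2). It equals $m/2$, and the radius of guaranteed contraction is of order $1/m$.
3. We give a sparsification rule with a relative error guarantee. For randomly perturbed costs, we bound the number of retained entries at all points simultaneously.
4. We show that SSNS can need $\Omega(1/\eta)$ iterations to approach $v^*$ when $n=m=2$. Hence (4) requires a change of algorithm.

## 2 Background and Related Work

**Notation** Put $N=n+m$. Rows $i$ and columns $j$ are the $N$ nodes of a complete bipartite graph, and an entry $e=(i,j)$ is an edge directed from $i$ to $j$. The vector $A_e\in\mathbb R^N$ is defined by $A_e^Tz=z_i-z_j$. We write $\|z\|_{\rm osc}=\max z-\min z$ and $z(S)=\sum_{s\in S}z_s$. The pseudoinverse of $H$ is $H^+$, Euler's number is $\mathrm e$, and $\tilde O$ hides powers of $\log N$ only. An *operation* is a real arithmetic operation, a comparison, an evaluation of $\exp$ or $\log$, or a random draw.

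**The main objective** We use the variables $x=(\alpha,-\beta)/\eta$ and set $d=(a,-b)$. After division by $\eta$, the function (2), its gradient and its Hessian are

$$f(x)=\sum_eT_e(x)-d^Tx,\qquad g(x)=\sum_eT_e(x)A_e-d,\qquad H(x)=\sum_eT_e(x)A_eA_e^T,$$

where $T_e(x)=\exp(A_e^Tx-M_e/\eta)$. Thus $H(x)$ is a graph Laplacian, and the coordinates of $g(x)$ sum to zero.

For any positive feasible plan $P$, the function $f$ equals $\sum_e(T_e-P_e\log T_e)$ plus a constant. It is therefore coercive and strictly convex modulo constant vectors. Let $x^*$ be a minimizer and define the error $r(x)=\|x-x^*\|_{\rm osc}$. It controls every entry of the plan:

$$|\log(T_e(x)/T_e^*)|\le r(x).$$

**Computational OT** Problem (1) is a matrix scaling problem. Box-constrained Newton methods [1, 5] solve it in time that grows with the range of $x^*$. Convex flow algorithms [4] run in almost-linear time for polynomially bounded data and quasi-polynomial accuracy, and in that range they are faster than our method.

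Bounds independent of the matrix entries begin with Linial, Samorodnitsky and Wigderson [11]. For square problems, Dadush and Ramachandran [7] need $O(n^3\log(n/\varepsilon))$ iterations, and Rote and Zachariasen [16] need $O(n^4\log(n/\varepsilon))$ operations. These are linear rates for the marginal error, which can be exponentially smaller than $r(x)$. We know of no earlier bound that is both independent of the data and doubly logarithmic in $1/\varepsilon$.

**Newton-type methods** Brauer et al. [3] prove local quadratic convergence of the dense Newton method, with a constant that grows exponentially in $1/\eta$. The closest results to ours are [20] and the semi-dual method of Pan et al. [15]. The latter also has global and eventually quadratic convergence, with eigenvalue bounds that depend on small entries of the plan. Our analysis uses no eigenvalue bound. It rests on the path decomposition of electrical currents, a standard tool in electrical routing [9].

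We also borrow maximum spanning trees from support-graph preconditioning [2], gradient-dependent shifts from [10, 20], and the stability of the Hessian on boxes from [1, 5].

**Network flow methods** Contracting edges that carry a large flow is Orlin's technique [14]. Végh [21] adapts it to convex costs, assuming an oracle that solves the optimality equations on a given support, and he uses a cycle computation to skip empty scales. Maximum cycle means play a similar role in max-balancing [17]. We have no exact oracle for (1), so we contract edges with a small error and prove that these errors only add up.

We use three published results for graphs with at most $N$ nodes and $nm$ edges.

- **(F1)** For real edge weights, the maximum mean weight of a directed cycle can be computed in $O(Nnm)$ operations [8]. The Bellman–Ford algorithm has the same cost.
- **(F2)** A feasible uncapacitated minimum-cost flow problem with real supplies and nonnegative real costs can be solved, together with its dual, in $O(N\log N\,(nm+N\log N))$ operations [14].
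- **(F3)** Let $H'$ be the Laplacian of a connected graph whose weights are within a factor $N^{O(1)}$ of each other. In $\tilde O(nm)$ expected operations one can sample a reweighted subgraph with $O(N\log N)$ edges. With probability at least an absolute positive constant, its Laplacian satisfies $H'/2\preceq\tilde H\preceq2H'$ [18].

## 3 The Proposed Algorithm

The method has two stages. Stage I reaches the region $r(x)\le1/(2m)$, and Stage II takes full sparse Newton steps. We first describe the matrix used in Stage II.

### 3.1 Sparsifying the Hessian matrix

A tiny entry of $T$ may be the strongest link between two parts of the graph, and it then determines their relative potential. We therefore compare each entry with the best path between its endpoints.

**Algorithm 1** Relative sparsification.

*Input:* a point $x$ and $\delta\in[0,1]$.

1. Compute $T=T(x)$ and a maximum-weight spanning tree $F$ for these weights.
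2. For each edge $e$, let $\ell_e$ be the smallest weight on the path in $F$ joining its endpoints.
3. Set $\theta=\delta/(2nm^2)$. Keep $e$ if $T_e>\theta\ell_e$, and drop it otherwise.
4. Return $H_\delta=\sum_{e\text{ kept}}T_eA_eA_e^T$.

Unlike in [20], a dropped entry is also removed from the diagonal. Note that $H_0=H$.

**Theorem 1** (Safety and relative approximation error). *For every $x$ and $\delta\in[0,1]$, the kernel of $H_\delta$ consists of the constant vectors, and*

$$H_\delta\preceq H(x)\preceq(1+\delta)H_\delta,\qquad\sum_{e\text{ dropped}}T_e\,\|H_\delta^+A_e\|_{\rm osc}\le\delta.$$

In particular, the Newton system is positive definite once one coordinate is fixed. The next result counts the retained entries. Its assumption covers an arbitrary cost matrix plus independent noise of bounded density.

**Theorem 2** (Sparsity). *Suppose that the entries of $M$ are independent and have densities bounded by $\phi$. With probability at least $1-N^{-N}$, simultaneously for all $\eta>0$, $x\in\mathbb R^N$ and $\delta\in(0,1]$, Algorithm 1 keeps at most*

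$$9N\log N+2\phi\eta\,nm\log(2nm^2/\delta)$$

*entries.*

To choose $\delta$ we need a computable estimate of $r(x)$. For a tree edge $h=(i,j)$, let $S_h$ be the component of $F\setminus\{h\}$ that contains $i$. Let $\partial S_h$ be the set of all edges with exactly one endpoint in $S_h$. Define

$$\sigma(x)=\max_{h\in F}\frac{|g(S_h)|}{\sum_{e\in\partial S_h}T_e},\qquad g=g(x).$$

**Theorem 3** (Error certificate). *For every $x$, we have $\sigma(x)\le\mathrm e^{r(x)}-1$. If $4nm^2\sigma(x)<1$, then $r(x)\le4nm^2\sigma(x)$.*

### 3.2 The three updates of Stage I

Stage I maintains a partition of the nodes into *blocks*, and moves $x$ only by vectors that are constant on each block. We identify such vectors with vectors indexed by blocks.

An edge is *free* if its endpoints lie in different blocks. The free edges form a connected directed multigraph on the blocks, which we call the block graph. Let $\bar A_e$ be its incidence vectors. Put $\bar g_S=g(S)$, $\bar d_S=d(S)$ and $W=\sum_{e\text{ free}}T_e$.

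**Reset.** This update moves directly to the scale of the largest unresolved entry. Define

$$\Lambda=\max\Big\{\frac{\|\bar d\|_1}{2nm},\ \max_C\Big(\prod_{e\in C}T_e\Big)^{1/|C|}\Big\}, \tag{5}$$

where $C$ ranges over the directed cycles of the block graph, if there are any. Give each free edge the length $\log(\Lambda/T_e)$. Let $z_S$ be the least length of a directed walk starting at $S$, the empty walk included. Replace $x$ by $x+z$.

**Long step.** Given $\Delta\ge\|\bar g\|_1$, solve the following problem over block-constant vectors, and replace $x$ by $x+z$:

$$\max_z\ d^Tz\quad\text{s.t.}\quad A_e^Tz\le c_e:=\log\Big(1+\frac{\Delta}{nm\,T_e}\Big)\ \text{ for all free }e. \tag{6}$$

Problem (6) is the dual of an uncapacitated minimum-cost flow problem. The step can be arbitrarily long, yet it raises no entry by more than $\Delta/(nm)$.

**Shifted Newton step.** Let $\chi$ be the increasing $C^1$ function that equals $\mathrm e^t$ on $[-2,2]$ and is affine on each side of this interval. The third update uses a diagonal shift and several solves with one sparse matrix.

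**Algorithm 2** Shifted sparse Newton step.

*Input:* a point $x$ and a partition with $\gamma:=\|\bar g\|_1>0$.

1. Let $D$ be diagonal with $D_{SS}=2|\bar g_S|+2\gamma/N$, and define
$$R(z)=\bar g+\sum_{e\text{ free}}T_e\,[\chi(\bar A_e^Tz)-1]\,\bar A_e+Dz.$$
2. Apply (F3) to the block graph with weights $\max\{T_e,\gamma/(2Nnm)\}$. Set $B=\tilde H+D$.
3. Starting from $z=0$, perform $J=\lceil225\log(50N(4+W/\gamma))\rceil$ iterations of $z\leftarrow z-\frac1{15}B^{-1}R(z)$.
4. If $|R(z)_S|\le D_{SS}/100$ for all $S$ and $f(x+z)\le f(x)$, return $x+z$. Otherwise go to line 2.

For every input, $B$ is positive definite and has $O(N\log N)$ nonzero entries.

### 3.3 The complete algorithm

**Algorithm 3** Sparse Newton method with data-independent convergence.

*Input:* any $x_0$ and a tolerance $\varepsilon\in[0,1)$. Set $x=x_0$ and $\kappa=2mN$, and start with singleton blocks.

*Stage I.* While there is more than one block, perform one round:

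1. Reset, and put $\Delta=4nm\Lambda$.
2. While no free edge has $T_e\ge\kappa\Delta$:
   - take a long step;
   - apply Algorithm 2 while $\|\bar g\|_1>\Delta/2$;
   - replace $\Delta$ by $\Delta/2$.
3. Choose a free edge with $T_e\ge\kappa\Delta$, and merge the two blocks that it joins.

*Stage II.* Discard the partition. While $4nm^2\sigma(x)>\varepsilon$, set $\delta=\sigma(x)/2$ and $x\leftarrow x-H_\delta^+g(x)$.

By Theorem 3, Stage I can be skipped or ended early whenever $4nm^2\sigma(x)\le1/(2m)$. Any warm start can therefore be tested before it is used.

## 4 Theoretical Guarantees on Convergence

We begin with a bound on one Newton step. It holds at every point and involves none of the data.

**Theorem 4** (One-step error bound). *Let $x\in\mathbb R^N$, $\delta\in[0,1]$, $r=r(x)$ and $x^+=x-H_\delta^+g(x)$. Then*

$$r(x^+)\le m(\mathrm e^r-1-r)+\delta(\mathrm e^r-1).$$

Let $x_k$ be the point of Algorithm 3 after $k$ updates, where an update is a reset, a long step, a call of Algorithm 2, or a Stage II step. Put $r_k=r(x_k)$. The following is our main result.

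**Theorem 5** (Data-independent global and quadratic convergence). *There is an absolute constant $C$ such that the following statements hold for all $n\ge m\ge2$ and all $M$, $a$, $b$, $\eta$ and $x_0$.*

*(a) Stage I ends almost surely, after $K\le Cnm\log^2N$ updates, and $r_K\le1/(2m)$. At most $CN\log N$ of these updates are resets or long steps.*

*(b) Throughout Stage II,*

$$r_{k+1}\le m\,r_k^2,\qquad r_{K+t}\le m^{-1}\,2^{-2^t}.$$

*(c) If $\varepsilon>0$, then Stage II takes at most $\lceil\log_2\log_2(8nm/\varepsilon)\rceil$ steps. The output satisfies $r(x)\le\varepsilon$, so $\mathrm e^{-\varepsilon}\le T_{ij}(x)/T^*_{ij}\le\mathrm e^{\varepsilon}$ for all $i,j$. The expected total number of operations is*

$$\tilde O(n^3m)+O\big(nm^2\log\log(N/\varepsilon)\big).$$

Under the normalization $\beta_m=0$, we have $\|v-v^*\|_\infty\le\eta\,r(x)\le\sqrt2\,\|v-v^*\|$. Theorem 5 thus gives (3) in the Euclidean norm with

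$$K'=O(nm\log^2N),\qquad L=2m\sqrt N/\eta.$$

The factor $1/\eta$ comes only from the units of the dual variables.

Every Stage II step has $\delta>\varepsilon/(8nm^2)$. Under the assumption of Theorem 2 with $\phi\eta=O(1/m)$, all Newton matrices in both stages therefore have $O(N\log(N/\varepsilon))$ nonzero entries with high probability.

Randomness is used only in (F3). Taking $\tilde H$ to be the unsparsified Laplacian gives a deterministic algorithm with the same guarantees, except that Stage I costs $\tilde O(n^3m+n^2m^3)$ operations.

## 5 Worst-Case Examples

The first example shows that the factor $m$ in Theorem 4 is necessary.

**Theorem 6** (Sharpness). *Fix $n\ge m\ge2$, $\eta>0$, $r>0$ and $c<mr^2/(2+r)$. There are data $M,a,b$ and a point $x$ with $r(x)=r$ such that $r(x-H_\delta^+g(x))>c$ for every $\delta\in[0,1]$.*

Taking $\delta=0$ in Theorems 4 and 6 gives the exact constant of the classical Newton method:

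$$\lim_{r\to0}\ \sup_{M,a,b}\ \sup_{x:\,r(x)=r}\frac{r(x-H^+g)}{r^2}=\frac m2.$$

For the sparse step of Stage II, the corresponding upper limit is at most $(m+1)/2$. Theorem 6 also shows that a Newton step can increase the error at any $r>2/(m-1)$. The radius $1/(2m)$ is therefore of the right order.

The second example concerns the start of the quadratic phase.

**Theorem 7** (SSNS has no data-independent starting time). *Let $n=m=2$, $a=b=(\frac12,\frac12)$, $M_{21}=1$, and let the other costs be zero. Run Algorithm 2 of [20] from $v_0=0$, with step sizes at most one and any admissible values of the other parameters. Then $\|v_k-v^*\|_\infty\ge1/4$ for every iterate with $k\le1/(12\mathrm e^8\eta)$.*

On the same problems, Stage I of Algorithm 3 makes $O(1)$ updates for every $\eta$.

## 6 Conclusion

We have shown that a sparse Newton method for entropic-regularized OT can be given a quadratic convergence guarantee in which the costs, the marginals, the regularization parameter and the initial point play no role. The local constant comes from the lengths of simple paths in the bipartite graph, and it is sharp for the Newton step. The starting time comes from fixing one large entry at a time, with errors that add up over the rounds.

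**Limitations** The results are theoretical, and we report no experiments. Stage I relies on network flow subroutines and has large constants, and we do not know whether its number of updates is optimal. We count real operations, including $\exp$ and $\log$, and unlike [7, 11] we do not bound bit complexity. The Stage II matrices can be dense when $\eta$ is large or the costs are degenerate.

## A Proof of Theorems

We use the following standard fact twice. Suppose that a flow, after its negative edges are reversed, always runs from a strictly higher to a strictly lower value of some node potential. Then it has no cycles. It therefore decomposes into simple paths from nodes with positive net outflow to nodes with negative net outflow, and the path values sum to the total positive net outflow.

### A.1 Proof of Theorem 1

**Lemma 8.** *Consider a connected directed multigraph with incidence vectors $A_e$, weights $w_e>0$ and Laplacian $G=\sum_ew_eA_eA_e^T$. Let $u=G^+\sum_ew_ey_eA_e$. For distinct nodes $s,t$, the difference $u_s-u_t$ is a convex combination of sums $\sum_{e\in P}\pm y_e$ over simple $s$–$t$ paths $P$. The sign is positive when $e$ is traversed in its own direction.*

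*In particular, for a connected spanning subgraph of our bipartite graph:*

1. *$\|u\|_{\rm osc}\le\|y\|_1$;*
2. *$\|u\|_{\rm osc}\le2m\|y\|_\infty$;*
3. *$\|u\|_{\rm osc}\le m\|y\|_\infty$ if $y\ge0$.*

*Proof.* Let $q$ have entry $1$ at $s$, entry $-1$ at $t$ and zeros elsewhere, and put $p=G^+q$. Then

$$u_s-u_t=q^Tu=\sum_e(w_eA_e^Tp)\,y_e.$$

The flow $w_eA_e^Tp$ has net outflow $Gp=q$ and runs downhill in $p$. It is therefore a convex combination of simple $s$–$t$ paths.

In the bipartite graph, a simple path enters each column at most once and leaves it at most once. It thus has at most $m$ positive and at most $m$ negative signs, which gives the three bounds. □

We now prove Theorem 1. A tree edge has $T_e=\ell_e$, and $\theta<1$, so all of $F$ is kept. This gives the kernel, and $H_\delta\preceq H$ is immediate.

Let $e$ be a dropped edge and $P$ its tree path. Then $A_e=\sum_{h\in P}\pm A_h$ and

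$$\sum_{h\in P}\frac{T_e}{T_h}\le\frac{2mT_e}{\ell_e}\le2m\theta=\frac{\delta}{nm}.$$

By the Cauchy–Schwarz inequality,

$$T_e(A_e^Tz)^2\le\frac\delta{nm}\sum_{h\in P}T_h(A_h^Tz)^2\le\frac\delta{nm}\,z^TH_\delta z.$$

Next apply Lemma 8(1) to the kept edges, with $y_h=\pm T_e/T_h$ on $P$ and $y=0$ elsewhere. It gives $T_e\|H_\delta^+A_e\|_{\rm osc}\le\delta/(nm)$. Summing both bounds over the at most $nm$ dropped edges completes the proof. □

### A.2 Proof of Theorem 2

We use a sample compression argument in the style of [12]. List the edges of $F$ in order of decreasing weight. For each $e$, this list determines a tree edge $h(e)$ with $T_{h(e)}=\ell_e$, namely the last listed edge on the tree path of $e$. It also determines the linear space

$$U=\big\{(A_e^Tp-q_{h(e)})_e:\ p\in\mathbb R^N,\ q\in\mathbb R^F\big\},\qquad\dim U\le2N.$$

The choice $p=\eta x$, $q_h=\eta\log T_h$ gives a vector $u\in U$ with $M_e-u_e=\eta\log(\ell_e/T_e)$. Since $F$ is a maximum spanning tree, $T_e\le\ell_e$. Hence every kept edge satisfies $0\le M_e-u_e\le\eta\log(1/\theta)$.

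Let $k=\lceil\phi\eta\,nm\log(1/\theta)\rceil$. If $k>nm$ the claim is trivial, so assume $1\le k\le nm$ and put $w=k/(\phi nm)$. The polyhedron

$$Q=\{u\in U:\ M_e-w\le u_e\le M_e\ \text{ for all kept }e\}$$

is nonempty. A minimal face of $Q$ is an affine space, cut out of $U$ by at most $2N$ equations of the form $u_e=M_e$ or $u_e=M_e-w$. The minimum-norm solution $\hat u\in U$ of these equations thus lies in $Q$.

Call a *description* a choice of the ordered tree, the integer $k$, and the edges and types of at most $2N$ such equations. The number of descriptions is at most $(nm)^N(2nm+1)^{2N}\le N^{6N}$.

Fix a description, and define $\hat u$ as the minimum-norm least-squares solution in $U$ of its equations. This vector depends only on the entries of $M$ named in the equations. Condition on those entries. The other entries then fall in $[\hat u_e,\hat u_e+w]$ independently, each with probability at most $k/(nm)$. If $X$ is the number that do, then $\mathbb E\,\mathrm e^X\le\mathrm e^{(\mathrm e-1)k}\le\mathrm e^{2k}$, and so

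$$\mathbb P(X\ge2k+7N\log N)\le N^{-7N}.$$

By a union bound, with probability at least $1-N^{-N}$ this event occurs for no description. In that case every run of Algorithm 1 keeps at most $2N+2k+7N\log N$ edges. The claim follows because $2N+2\le2N\log N$ for $N\ge4$. □

### A.3 Proof of Theorem 3

Since $g=\sum_e(T_e-T_e^*)A_e$ and $|T_e-T^*_e|\le(\mathrm e^{r(x)}-1)T_e$, we have

$$|g(S_h)|\le(\mathrm e^{r(x)}-1)\sum_{e\in\partial S_h}T_e.$$

This proves the first claim.

For the second claim, write $\sigma=\sigma(x)$. Routing $g$ along the tree gives $g=\sum_{h\in F}g(S_h)A_h$. Each $h$ is a heaviest edge of $\partial S_h$, so

$$|g(S_h)|\le nm\,\sigma\,T_h. \tag{7}$$

For $t\in[0,1]$, let $x(t)$ solve $g(x(t))=(1-t)g(x)$. This is the optimality condition for the marginals of the positive matrix $(1-t)T(x)+tT^*$. Modulo constants, $x(t)$ therefore exists and is unique, and it is continuous by the inverse function theorem. It joins $x$ to $x^*$.

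The vector $z=x(t)-x$ satisfies

$$\sum_ew_eA_eA_e^Tz=-t\,g(x),\qquad w_e=T_e\int_0^1\exp(sA_e^Tz)\,ds.$$

If $\|z\|_{\rm osc}\le1$, then $w_e\ge(1-\mathrm e^{-1})T_e\ge T_e/2$. In that case (7) and Lemma 8(2) give $\|z\|_{\rm osc}\le4nm^2\sigma<1$. By continuity, $\|z\|_{\rm osc}$ never reaches one, and the same bound holds at $t=1$. □

### A.4 Proof of Theorem 4

Put $z=x-x^*$ and $y_e=A_e^Tz$. Then $|y_e|\le r$, $T_e^*=T_e\mathrm e^{-y_e}$ and $g=\sum_eT_e(1-\mathrm e^{-y_e})A_e$. Modulo constants, $x^+-x^*=H_\delta^+(H_\delta z-g)$, where

$$H_\delta z-g=\sum_{e\text{ kept}}T_e(\mathrm e^{-y_e}-1+y_e)A_e-\sum_{e\text{ dropped}}T_e(1-\mathrm e^{-y_e})A_e.$$

We have $0\le\mathrm e^{-y_e}-1+y_e\le\mathrm e^r-1-r$. By Lemma 8(3), the first sum contributes at most $m(\mathrm e^r-1-r)$ to $r(x^+)$. We also have $|1-\mathrm e^{-y_e}|\le\mathrm e^r-1$. By Theorem 1, the second sum contributes at most $\delta(\mathrm e^r-1)$. □

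### A.5 Proof of Theorem 5

We first prove five lemmas about one round of Stage I. During a round, the iterates stay in the affine space $X=x+\{\text{block-constant vectors}\}$. Let $x^\circ$ minimize $f$ on $X$, and write $T^\circ=T(x^\circ)$ and $f^\circ=f(x^\circ)$.

Entries inside blocks are constant on $X$. Accordingly, **sums and maxima over edges in the analysis of Stage I range over free edges**. The optimality of $x^\circ$ reads

$$\sum_eT_e^\circ\bar A_e=\bar d. \tag{8}$$

**Lemma 9** (Proximity). *If $x\in X$ and $\|\bar g(x)\|_1\le\Delta$, then $\max_e|T_e^\circ-T_e|\le\Delta/2$ and $\sum_e|T_e^\circ-T_e|\le m\Delta$.*

*Proof.* The flow $T^\circ-T$ on the block graph has net outflow $-\bar g$ and runs downhill in $x^\circ-x$. It decomposes into simple paths of total value $\|\bar g\|_1/2$, which gives the first bound.

Every free edge touches a block that contains a column, and there are at most $m$ such blocks. A simple path therefore has at most $2m$ edges, which gives the second bound. □

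**Lemma 10** (Merging). *Let $x\in X$, and merge the two blocks joined by a free edge $e$. Let $x'$ minimize $f$ on the new affine space through $x$. Then*

$$\|x'-x^\circ\|_{\rm osc}=|\log(T_e(x)/T_e^\circ)|.$$

*Proof.* Work with the old partition, and let $S_1,S_2$ be the merged blocks. Then $x'\in X$, and $\bar g_S(x')=0$ for all $S\ne S_1,S_2$. Put $z=x'-x^\circ$.

Suppose that $z$ is not constant, and let $\mathcal U$ be the set of blocks on which it is largest. Edges leaving $\mathcal U$ have $T(x')>T^\circ$, and edges entering $\mathcal U$ have $T(x')<T^\circ$. At least one such edge exists, so (8) gives $\sum_{S\in\mathcal U}\bar g_S(x')>0$. Hence $\mathcal U$ contains $S_1$ or $S_2$. In the same way, the minimum of $z$ is attained on $S_1$ or $S_2$.

Thus $\|z\|_{\rm osc}=|A_e^Tz|$, which also holds if $z$ is constant. Finally, $T_e(x')=T_e(x)$, so $A_e^Tz=\log(T_e(x)/T_e^\circ)$. □

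**Lemma 11** (Reset). *We have $0<\Lambda\le\max_eT_e^\circ$. After the reset, $\max_eT_e\le\Lambda$ and $\|\bar g\|_1\le4nm\Lambda$. Moreover, every $x\in X$ satisfies*

$$W(x)\le2(f(x)-f^\circ)+10nm^2\Lambda. \tag{9}$$

*Proof.* The product of the entries along a directed cycle is constant on $X$. Also, (8) gives $\|\bar d\|_1\le2nm\max_eT_e^\circ$. Hence $\Lambda\le\max_eT_e^\circ$. If $\bar d=0$, then $T^\circ$ is a positive circulation, so a directed cycle exists. Thus $\Lambda>0$ in all cases.

By (5), no cycle has negative length, so the reset is well defined. For an edge $e$ from $S$ to $S'$, we have $z_S\le\log(\Lambda/T_e)+z_{S'}$, which says that $T_e(x+z)\le\Lambda$. After the reset, therefore, $\|\bar g\|_1\le2W+\|\bar d\|_1\le4nm\Lambda$. Lemma 9 at this point gives

$$W(x^\circ)\le nm\Lambda+4nm^2\Lambda\le5nm^2\Lambda.$$

Now let $x\in X$ and $t_e=T_e/T_e^\circ$. By (8) and the inequality $t-1-\log t\ge t/2-1$,

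$$f(x)-f^\circ=\sum_eT_e^\circ(t_e-1-\log t_e)\ge\tfrac12W(x)-W(x^\circ).$$

This proves (9). □

The next lemma turns a small gradient into a small optimality gap, however far $x$ is from $x^\circ$. The comparison point is built from level sets, as is common in discrete convex analysis [13].

**Lemma 12** (Long step). *If $\|\bar g(x)\|_1\le\Delta$, then (6) has a solution $z$, and*

$$f(x+z)-f^\circ\le3m\Delta\log N.$$

*Proof.* The zero vector is feasible. By (8), every feasible $z$ has $d^Tz=\sum_eT_e^\circ A_e^Tz\le\sum_eT_e^\circ c_e$. A solution therefore exists.

Put $z^\circ=x^\circ-x$ and $\omega=\log(nm)$. By Lemma 9, every free edge satisfies

$$A_e^Tz^\circ\le\log\Big(1+\frac\Delta{2T_e}\Big)\le c_e+\omega.$$

Let $I$ be the union of the intervals $[z_j^\circ,z_j^\circ+\omega]$ over the $m$ columns $j$. For each node $s$, let $w_s$ be the Lebesgue measure of $I\cap(-\infty,z_s^\circ]$. Then $w$ is block-constant and $\|w\|_{\rm osc}\le m\omega$.

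Consider a free edge $e=(i,j)$, and put $t=A_e^Tz^\circ$. If $t\ge0$, then $\min\{t,\omega\}\le A_e^Tw\le t$. If $t<0$, then $t\le A_e^Tw\le0$. In both cases,

$$A_e^T(z^\circ-w)\le\max\{t-\omega,0\}\le c_e,\qquad T_eA_e^Tw\le T_e\max\{t,0\}\le(T_e^\circ-T_e)_+.$$

The first inequality shows that $z^\circ-w$ is feasible for (6), so $d^T(z^\circ-z)\le d^Tw$. Since the coordinates of $\bar g$ sum to zero, $|g^Tw|\le\frac12\Delta\|w\|_{\rm osc}$. With the second inequality, this gives

$$d^Tw=\sum_eT_eA_e^Tw-g^Tw\le\sum_e(T_e^\circ-T_e)_++\tfrac12m\omega\Delta.$$

The constraints in (6) imply $W(x+z)\le W(x)+\Delta$. Therefore

$$\begin{aligned}
f(x+z)-f^\circ&\le\Delta+\sum_e(T_e-T_e^\circ)+d^Tw\\
&\le\Delta+\sum_e(T_e-T_e^\circ)_++\tfrac12m\omega\Delta\\
&\le(1+m+m\log N)\Delta\ \le\ 3m\Delta\log N,
\end{aligned}$$

where the last line uses Lemma 9 and $\omega\le2\log N$. □

**Lemma 13** (Shifted Newton step). *An attempt in Algorithm 2 is accepted whenever (F3) succeeds. For any accepted $z$, the value $\gamma^+=\|\bar g(x+z)\|_1$ satisfies $\gamma^+\le4\gamma$, and*

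$$\gamma^+\le\gamma/2\qquad\text{or}\qquad f(x+z)\le f(x)-\gamma/21.$$

*Proof.* *Step 1: a maximum principle.* Suppose that $|R(z)_S|\le D_{SS}/100$ for all $S$. At a block $S$ where $z$ is largest, every edge term of $R(z)_S$ is nonnegative, since $\chi$ is increasing and $\chi(0)=1$. Hence $D_{SS}z_S\le|\bar g_S|+D_{SS}/100$, and so $z_S\le0.51$. The same argument at the minimum gives $\|z\|_\infty\le0.51$.

The map $R$ is the gradient of a convex function $\Phi$. We normalize $\Phi$ so that $\Phi(z)=f(x+z)+\frac12z^TDz$ on the box $\|z\|_\infty\le1$, where $\chi$ agrees with the exponential on every edge.

*Step 2: progress.* Let $z$ be accepted, and put $s=\|Dz\|_1$. By Step 1, $\bar g(x+z)=R(z)-Dz$. Since $\operatorname{tr}D\le4\gamma$,

$$\gamma^+\le s+\gamma/25\le2.08\,\gamma.$$

By convexity and the Cauchy–Schwarz inequality,

$$f(x)-f(x+z)\ge z^TDz-R(z)^Tz\ge\frac{s^2}{4\gamma}-\frac s{100}.$$

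If $\gamma^+>\gamma/2$, then $s>0.46\gamma$, and the right-hand side exceeds $0.46\cdot0.105\,\gamma>\gamma/21$.

*Step 3: acceptance.* Let $\bar H=\sum_eT_e\bar A_e\bar A_e^T$, and let $H'$ be the Laplacian with the raised weights of line 2. Then $0\preceq H'-\bar H\preceq(\gamma/N)I\preceq D/2$. If (F3) succeeds, it follows that $B/2\preceq\bar H+D\preceq2B$. Since $\mathrm e^{-2}\le\chi'\le\mathrm e^2$ and $2\mathrm e^2<15$, we obtain

$$B/15\preceq\nabla^2\Phi(z)\preceq15B\qquad\text{for all }z.$$

Consequently, no iteration in line 3 increases $\Phi$. Each iteration multiplies $B^{-1/2}R$ by $I-\frac1{15}B^{-1/2}GB^{-1/2}$, where $G$ is an average of Hessians of $\Phi$. This matrix has norm at most $1-1/225$.

Initially $R^TB^{-1}R\le\bar g^TD^{-1}\bar g\le\gamma/2$. Also $B_{SS}\le2(W+4\gamma)$. After $J$ iterations, therefore,

$$|R_S|\le\sqrt{B_{SS}\,R^TB^{-1}R}\le\gamma\sqrt{4+W/\gamma}\ \mathrm e^{-J/225}\le\frac\gamma{50N}\le\frac{D_{SS}}{100}.$$

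Step 1 now gives $f(x+z)\le\Phi(z)\le\Phi(0)=f(x)$, so the attempt is accepted. □

We can now prove Theorem 5.

**Number of passes in a round.** By Lemma 11 and the construction, $\|\bar g\|_1\le\Delta$ whenever the condition in line 2 of Algorithm 3 is tested. Suppose that $\Delta\le\Lambda/(\kappa+1)$. By Lemmas 9 and 11, some free edge then has $T_e\ge\Lambda-\Delta/2\ge\kappa\Delta$, and the loop ends. Every pass through the loop thus has

$$\Lambda/(\kappa+1)<\Delta\le4nm\Lambda, \tag{10}$$

so a round has $O(\log N)$ passes.

**Number of Newton steps in a pass.** After the long step, $f-f^\circ\le3m\Delta\log N$, and Algorithm 2 does not increase $f$. By (9), (10) and $\gamma\le2W+2nm\Lambda$, every call of Algorithm 2 has

$$W\le N^{O(1)}\Delta,\qquad\Delta/2<\gamma\le N^{O(1)}\Delta.$$

Hence the weights in line 2 of Algorithm 2 satisfy the assumption of (F3), and $J=O(\log N)$. By Lemma 13, each call ends almost surely, after $O(1)$ attempts in expectation.

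A call that does not halve $\gamma$ lowers $f$ by at least $\Delta/42$. There are therefore $p\le126\,m\log N$ such calls, and each multiplies $\gamma$ by at most four. It follows that at most $2p+O(\log N)$ calls halve $\gamma$. A pass thus makes $O(m\log N)$ calls.

There are $N-1$ rounds, which gives the counts in (a).

**Error at the end of Stage I.** When an edge $e$ is chosen in line 3 of Algorithm 3, Lemma 9 gives $|T_e^\circ/T_e-1|\le1/(2\kappa)$. Hence $|\log(T_e/T_e^\circ)|\le1/\kappa$. By Lemma 10, each merge moves the restricted minimizer by at most $1/\kappa$ in $\|\cdot\|_{\rm osc}$.

The first restricted minimizer is $x^*$. After the last merge, the affine space consists of the constant shifts of $x_K$, so the last restricted minimizer is $x_K$. By the triangle inequality,

$$r_K\le(N-1)/\kappa\le1/(2m).$$

This proves (a).

**Stage II.** Suppose that $r=r_k\le1/(2m)\le1/4$. By Theorem 3, $\delta\le(\mathrm e^r-1)/2<1$. Theorem 4 then gives

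$$r_{k+1}\le m(\mathrm e^r-1-r)+\tfrac12(\mathrm e^r-1)^2\le(0.55\,m+0.65)\,r^2\le mr^2.$$

Induction yields $mr_{K+t}\le2^{-2^t}$, which proves (b).

Since $\sigma\le\mathrm e^r-1\le2r$, we have $4nm^2\sigma(x_{K+t})\le8nm\,2^{-2^t}$. This gives the number of steps in (c). At termination, Theorem 3 gives $r(x)\le\varepsilon$.

**Operation count.** By (F1) and (F2), the $N-1$ resets and the $O(N\log N)$ long steps cost $\tilde O(n^3m)$ in total.

In exact arithmetic, the conjugate gradient method solves a system with $B$ in at most $N$ iterations, that is, in $O(N^2\log N)$ operations. A call of Algorithm 2 thus costs $\tilde O(N^2)$ in expectation, and all calls together cost $\tilde O(n^3m)$.

In Stage II, Borůvka's algorithm finds $F$ in $O(nm\log m)$ operations, since at most $m$ components remain after its first round. Walking along the tree path of every edge gives all $\ell_e$ and all cut weights in $O(nm^2)$ operations. Eliminating the rows first solves the Newton system in $O(nm^2)$ operations. This proves (c). □

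For the deterministic variant in Section 4, note that blocks containing no column are pairwise nonadjacent. Eliminating them first factorizes the unsparsified $B$ in $O(nm^2)$ operations, which gives the stated cost.

### A.6 Proof of Theorem 6

Let $F$ be a spanning tree that contains the path

$$\text{row }1,\ \text{column }1,\ \text{row }2,\ \text{column }2,\ \dots,\ \text{row }m,\ \text{column }m.$$

Let $x$ equal $r$ on the odd rows $i\le m$ and on the even columns, and zero elsewhere. Put $y_e=A_e^Tx$. Then $\|x\|_{\rm osc}=r$, and along the path $y_{(i,i)}=\pm r$ and $y_{(i+1,i)}=0$.

For $\zeta\in(0,1)$, set $w_e=1$ on $F$ and $w_e=\zeta$ elsewhere. Define $T_e^*=\lambda w_e\mathrm e^{-y_e}$, with $\lambda$ chosen so that these entries sum to one. Let $a,b$ be the marginals of $T^*$, and let $M_e=-\eta\log T_e^*$. Then $x^*=0$ and $T(x)=\lambda w$, so $F$ is the maximum spanning tree and is kept.

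The factor $\lambda$ cancels in $H_\delta^+g$. As $\zeta\to0$, the step converges to the Newton step on the tree alone, uniformly over the finitely many possible sets of kept edges. On a tree, the limit point $x^+$ satisfies $A_h^Tx^+=\mathrm e^{-y_h}-1+y_h$ for every $h\in F$. Summing along the path gives

$$\|x^+\|_{\rm osc}\ge m(\mathrm e^{-r}-1+r)\ge\frac{mr^2}{2+r}.$$

The last inequality is equivalent to $\tanh(r/2)\le r/2$. A sufficiently small $\zeta$ proves the claim. □

### A.7 Proof of Theorem 7

The marginal constraints give $T^*_{11}=T^*_{22}$ and $T^*_{12}=T^*_{21}$. Also $T^*_{12}T^*_{21}/(T^*_{11}T^*_{22})=\mathrm e^{-1/\eta}$. With $\beta_2=0$, we have $T^*_{12}/T^*_{11}=\mathrm e^{-\beta_1^*/\eta}$, so $\beta_1^*=1/2$.

For step sizes at most one, the decrease predicted by the SSNS model is positive, so every accepted step lowers the objective. In our variables,

$$f=\sum_{i,j}T_{ij}-\tfrac12\log T_{11}-\tfrac12\log T_{22},\qquad f(0)\le4.$$

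Since $t-\frac12\log t>0$ for all $t>0$, every iterate has $T_{11},T_{22}\ge\mathrm e^{-8}$. Let $P=\operatorname{diag}(\frac12,\frac12)$, which is a feasible plan. Then $g=\sum_eT_ey_eA_e$ with $y_e=1-P_e/T_e$, and $|y_e|\le\mathrm e^8$.

SSNS removes some off-diagonal Hessian entries, keeps the diagonal, and adds $\lambda I$ with $\lambda>0$. Change the sign of $\beta_1$ and multiply this matrix by $\eta$. The result is the Laplacian, grounded at column 2, of a network on four nodes obtained from the bipartite graph as follows:

- A removed edge $e=(i,1)$ is replaced by two edges of weight $T_e$, one from row $i$ to the ground and one from the ground to column 1.
- Each of the three other nodes is joined to the ground by an additional edge of weight $\eta\lambda$.

Give both replacements of $e$ the value $y_e$, and give the additional edges the value zero. The representation of $g$ remains valid in this network. Simple paths have at most three edges, so Lemma 8 shows that the SSNS direction satisfies $\|p_k\|_\infty\le3\mathrm e^8\eta$.

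After $k\le1/(12\mathrm e^8\eta)$ iterations we therefore have $|\beta_1|\le1/4$, and hence $|\beta_1-\beta_1^*|\ge1/4$. □
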